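# One Potential for PAC and Regret: A Short Proof of Uniform PAC Bounds for Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Uniform-PAC guarantee limits the number of mistakes of every size that a learning algorithm ever makes. Dann, Lattimore and Brunskill proved such a guarantee, together with a regret bound, for their algorithm UBEV. This paper gives a short proof of their theorem for the same algorithm, with smaller lower-order terms. The main step is to exponentiate the difference between the optimistic and optimal value functions, after which the Bellman errors telescope. No variance is estimated, and the only concentration result taken from the literature is Hoeffding's maximal inequality.

## 1 Introduction

A reinforcement learning agent that runs indefinitely should lose little reward in total, and it should eventually stop making mistakes of any given size. Dann, Lattimore and Brunskill [1] introduced Uniform-PAC bounds to capture both requirements and showed that the optimistic algorithm UBEV satisfies one. The algorithm takes a few lines to state, but its analysis takes about twenty lemmas.

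We prove their main theorem with three short lemmas:

- **(a)** Three concentration statements hold at all sample sizes with probability at least $1-\delta$.
- **(b)** Under these statements, an exponential potential bounds the optimality gap of each episode by a function of the visit counts.
- **(c)** The parts of the gaps that exceed $\varepsilon$ sum to at most a harmonic sum, for every $\varepsilon$.

The PAC bound, the regret bound and convergence all follow directly from (c). Appendices A and B contain the complete proof.

**Notation and setup.** The MDP has $S$ states, $A$ actions, horizon $H$ and initial distribution $p_0$. Its dynamics may depend on the time step, so we work with the $SAH$ triples $x=(s,a,t)$. A visit to $x$ produces a reward in $[0,1]$ with mean $r(x)$ and a next state with law $P(x)$. For a distribution $q$ and a function $f$ on states, write $qf=\sum_s q(s)f(s)$. The optimal values satisfy
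$$V^\star_{H+1}=0,\qquad Q^\star(x)=r(x)+P(x)V^\star_{t+1},\qquad V^\star_t(s)=\max_a Q^\star(s,a,t).$$

The policy $\pi_k$ of episode $k$ has value function $V^{\pi_k}$ and optimality gap $\Delta_k=p_0(V_1^\star-V_1^{\pi_k})\in[0,H]$. The number of $\varepsilon$-mistakes and the regret are
$$N_\varepsilon=\sum_{k=1}^\infty \mathbb I\{\Delta_k>\varepsilon\},\qquad R(T)=\sum_{k=1}^T\Delta_k .$$
Let $n_k(x)$ be the number of visits to $x$ before episode $k$. Let $w_k(x)$ be the probability that an episode played with $\pi_k$ visits $x$, so that $\sum_x w_k(x)=H$. We write $y_+=\max\{y,0\}$, and $O(\cdot)$ hides only absolute constants.

## 2 Uniform PAC and Existing Analyses

Theorem 4 of [1] states that, with probability at least $1-\delta$, UBEV has $\Delta_k\to0$ and satisfies, for all $\varepsilon>0$ and all $T$,
$$N_\varepsilon=O\!\left(\frac{SAH^4}{\varepsilon^2}\min\{1+\varepsilon S^2A,\;S\}\operatorname{polylog}\Big(A,S,H,\frac1\varepsilon,\frac1\delta\Big)\right),\tag{1}$$
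$$R(T)=O\!\left(H^2\big(\sqrt{SAT}+S^3A^2\big)\operatorname{polylog}(S,A,H,T)\right).\tag{2}$$
The dependence on $\delta$ is suppressed in (2); see Section 4.2.

The main obstacle is the *correction term* $(\hat P-P)(\tilde V-V^\star)$, where $\hat P$ is the empirical kernel and $\tilde V$ is the optimistic value function. Both are computed from the same data, so concentration for a fixed function does not apply. Using $\|\hat P-P\|_1$ instead loses a factor $S$ in the leading term of (1). There are three established ways around this.

**Limitations of the original analysis.** The proof in [1] expands $\tilde V-V^\star$ along the rest of the episode. This calls for visit probabilities conditioned on earlier triples, two classes of well-behaved episodes ("nice" and "friendly"), and a counting lemma for each class. A further theorem converts the PAC bound into a regret bound.

**Limitations of the $(1+1/H)$ recursion.** The shortest earlier treatment we know of originates with Azar, Osband and Munos [2]; see [3] for a recent account. Bernstein's inequality bounds the correction by $H^{-1}P(\tilde V-V^\star)$ plus a term of order $SH^2/n$, where $n$ is the visit count. One then unrolls a recursion with factor $1+1/H$. With time-dependent dynamics this adds $S^2AH^3$ to the regret, which is too much for (2). For $H=S^2A$ and $T=S^2AH^2$, that term equals the trivial bound $HT$, while (2) is smaller by a factor of order $\sqrt S$, up to logarithms.

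**Limitations of variance bounds.** The closest work is that of Zhang, Ji and Du [4] and Lee and Oh [5]. For other algorithms, they obtain lower-order terms that correspond to $S^2AH^2$ in our setting. They bound the correction by a variance, and then bound sums of variances by telescoping squares or higher powers of value functions. This is sharp enough, but it takes two separate arguments whose estimates must then be combined.

**Advantages of an exponential potential.** We replace both arguments by a single telescoping sum, using an inequality of the form
$$\hat Pf\le\ln(Pe^f)+\beta\qquad\text{for all }f.\tag{3}$$
By the Donsker–Varadhan formula, (3) says that $\mathrm{KL}(\hat P\,\|\,P)\le\beta$. We prove it directly by the method of types [6]. Talebi and Maillard [7] and Ménard et al. [8] also start from KL bounds, but relax them to Bernstein-type inequalities. Exponentials of value functions are familiar from risk-sensitive control [9]. What we believe to be new is to keep (3) unrelaxed and telescope $\exp((\tilde V-V^\star)/H)$.

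### 2.1 Relationships between Clipped Regret, PAC and Regret

Both performance measures are controlled by the *clipped regret*
$$G_\varepsilon=\sum_{k=1}^\infty(\Delta_k-\varepsilon)_+ .$$
This is a pathwise, hinge-loss form of the lenient regret of Merlis and Mannor [10]. Clipping small errors is also central to the gap-dependent analysis of Simchowitz and Jamieson [11].

Every $\varepsilon$-mistake adds at least $\varepsilon/2$ to $G_{\varepsilon/2}$, and $\Delta_k\le\varepsilon+(\Delta_k-\varepsilon)_+$. Hence, for all $\varepsilon>0$ and all $T$,
$$N_\varepsilon\le\frac2\varepsilon\,G_{\varepsilon/2},\qquad R(T)\le T\varepsilon+G_\varepsilon.\tag{4}$$

## 3 The UBEV Algorithm

We recall Algorithm 1 of [1], with its constants unchanged. Given $\delta\in(0,1]$, set
$$L=\ln\frac{18SAH}{\delta},\qquad \phi(n)=\sqrt{\frac{2\ln\ln\max\{e,n\}+L}{n}}.$$
Let $\hat r_n(x)$ and $\hat P_n(x)$ be the average reward and the empirical next-state distribution over the first $n$ visits to $x$.

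Before episode $k$, UBEV sets $\tilde V_{H+1}=0$. For $t=H,\dots,1$ and each $x=(s,a,t)$, with $n=n_k(x)$, it computes
$$\tilde Q(x)=\min\{1,\ \hat r_n(x)+\phi(n)\}+\min\big\{\max\tilde V_{t+1},\ \hat P_n(x)\tilde V_{t+1}+(H-t)\phi(n)\big\},\tag{5}$$
$$\pi_k(s,t)\in\arg\max_a\tilde Q(s,a,t),\qquad \tilde V_t(s)=\max_a\tilde Q(s,a,t).$$
It then plays $\pi_k$ for one episode. For $n=0$ the confidence width is infinite, so $\tilde Q(x)=1+\max\tilde V_{t+1}$. Ties may be broken by any rule based on the past.

## 4 Uniform PAC Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, for every MDP as above and every $\delta\in(0,1]$, UBEV satisfies the following with probability at least $1-\delta$. For all $\varepsilon\in(0,H]$,*
$$N_\varepsilon\le C\,\frac{SAH^4}{\varepsilon^2}\Big(1+\frac{\varepsilon S}{H^2}\Big)\ln^3\frac{36SAH^2}{\varepsilon\delta}.$$
*On the same event $\Delta_k\to0$, and for all $T\ge1$,*
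$$R(T)\le C\,H^2\big(\sqrt{SAT}+S^2A\big)\ln^3\frac{18SAT}{\delta}.$$

We describe the main idea and then compare these bounds with (1) and (2).

### 4.1 Proof Sketch

Put $D_t=(\tilde V_t-V_t^\star)/H$, which lies in $[0,1]$ by optimism. Let $g=(V^\star_t-Q^\star)/H$ be the normalized loss of the chosen action. The update (5) gives
$$D_t+g\le2\phi+\hat PD_{t+1}.$$
We would like to sum this along a trajectory, but trajectories follow $P$ and not $\hat P$.

Inequality (3) changes the kernel at a cost $\beta$ of order $S/n$, up to logarithms. It also replaces the mean of $D_{t+1}$ by $\ln(Pe^{D_{t+1}})$, which suggests tracking $e^{D_t}$. Exponentiating gives
$$g\le Pe^{D_{t+1}}-e^{D_t}+e\,(2\phi+\beta).$$
The potential $e^{D_t}$ starts at a value of at least $1$ and ends at exactly $1$. So the expected sum of the losses $g$, which is $\Delta_k/H$, is at most the expected sum of $e(2\phi+\beta)$.

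To sum over episodes, we group terms by visit count. Between two consecutive visits to a triple, its visit probabilities add up to at most a logarithmic factor. What remains is a deterministic series over the counts.

### 4.2 Discussion of the Bound

Theorem 1 implies (1). Indeed, $N_\varepsilon=0$ for $\varepsilon\ge H$, and for $\varepsilon\le H$,
$$1+\varepsilon S/H^2\le2\min\{1+\varepsilon S^2A,\;S\}.$$
The lower-order term improves from $S^3A^2H^4/\varepsilon$ to $S^2AH^2/\varepsilon$.

It also implies (2), since $S^2A\le S^3A^2$. Applying the conversion theorem of [1] to (1) would give the additive term $S^3A^2H^4$. Our proof confirms the smaller power $H^2$ stated in (2).

The factor involving $\ln(1/\delta)$ in our regret bound cannot be dropped entirely, so (2) has to be read with this dependence hidden. To see this, take $S=H=1$ and two actions with deterministic rewards $0$ and $1$, and break ties toward the first. Then $R(T)=T$ for all $T\le L$.

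The leading terms are those of [1], and we have not optimized constants or logarithms. A better dependence on $H$ in the leading term is known for a different algorithm with Bernstein bonuses [12].

## 5 Conclusion

The Uniform-PAC and regret guarantees of UBEV follow from one bound on the clipped regret. That bound rests on an exponential potential, which absorbs the dependence between the empirical model and the optimistic values. A natural question is whether a similar potential can shorten the analysis of algorithms with variance-dependent bonuses.

## Appendix A: Details of the Analysis

Define
$$\ell(n)=L+2\ln(n+1),\qquad u(0)=1,\qquad u(n)=2\phi(n)+\frac{S\ell(n)}{n}\quad(n\ge1).$$
We derive the theorem first and then supply the three lemmas.

### A.1 Proof of Theorem 1

By Lemmas 1 and 3 below, with probability at least $1-\delta$, for all $\varepsilon\in(0,H]$,
$$G_\varepsilon=O\!\left(\Big(\frac{SAH^4}{\varepsilon}+S^2AH^2\Big)\ln^3\frac{18SAH^2}{\varepsilon\delta}\right).\tag{6}$$
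The first inequality in (4) gives the bound on $N_\varepsilon$. In particular every $N_\varepsilon$ is finite, so $\Delta_k\to0$.

For the regret, take $\varepsilon=H^2\sqrt{SA/T}$, so that $T\varepsilon=SAH^4/\varepsilon=H^2\sqrt{SAT}$. If $\varepsilon>H$, then $R(T)\le TH\le T\varepsilon$. Otherwise, insert (6) into the second inequality in (4); the argument of the logarithm is $18\sqrt{SAT}/\delta$. ∎

### A.2 The Good Event and Its Probability

For each triple, draw in advance an independent i.i.d. sequence of (reward, next state) pairs, and let the $i$th visit use the $i$th pair. This standard construction [13, Section 4.6] preserves the law of the interaction and defines $\hat r_n(x)$ and $\hat P_n(x)$ for every $n\ge1$.

Let
$$Z_n(x)=\sum_{k=1}^\infty w_k(x)\,\mathbb I\{n_k(x)=n\}$$
be the total visit probability that $x$ receives while its count equals $n$. The *good event* is that the following hold for every $x=(s,a,t)$.

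- **(i)** For all $n\ge1$: $\;|\hat r_n(x)-r(x)|\le\phi(n)$ and $|(\hat P_n(x)-P(x))V^\star_{t+1}|\le(H-t)\phi(n)$.
- **(ii)** For all $n\ge1$ and all $f\in\mathbb R^S$: $\;\hat P_n(x)f\le\ln\big(P(x)e^f\big)+S\ell(n)/n$.
- **(iii)** For all $n\ge0$: $\;Z_n(x)\le2\ell(n)$.

**Lemma 1 (Good event).** *The good event has probability at least $1-\delta$.*

The proof is in Appendix B. The rest of this appendix is deterministic.

### A.3 Bound on the Optimality Gap

**Lemma 2 (Exponential potential).** *On the good event, every episode $k$ satisfies*
$$\Delta_k\le eH\sum_x w_k(x)\,u(n_k(x)).$$

*Proof.* Fix $k$. For a triple $x=(s,a,t)$, write $n=n_k(x)$ and drop the argument $x$ from $r,P,\hat r_n,\hat P_n$.

*Optimism.* We show $V_t^\star\le\tilde V_t\le H-t+1$ by backward induction, the case $t=H+1$ being trivial. The upper bound follows from the first entries of the minima in (5). For the lower bound, suppose $\tilde V_{t+1}\ge V^\star_{t+1}$. Then $1\ge r$ and $\max\tilde V_{t+1}\ge PV^\star_{t+1}$. If $n\ge1$, (i) also gives
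$$\hat r_n+\phi(n)\ge r,\qquad \hat P_n\tilde V_{t+1}+(H-t)\phi(n)\ge PV^\star_{t+1}.$$
Thus $\tilde Q(x)\ge Q^\star(x)$, and maximizing over $a$ completes the induction. Consequently
$$D_t:=\frac{\tilde V_t-V_t^\star}{H}\in[0,1],\qquad W_t:=e^{D_t}\in[1,e],\qquad W_{H+1}=1.$$

*One step.* Let $x=(s,\pi_k(s,t),t)$ and $g(x)=(V^\star_t(s)-Q^\star(x))/H\ge0$. If $n\ge1$, then (5) and (i) give
$$\begin{aligned}\tilde Q(x)-Q^\star(x)&\le(H-t+1)\phi(n)+(\hat r_n-r)+(\hat P_n-P)V^\star_{t+1}+H\hat P_nD_{t+1}\\&\le2H\phi(n)+H\hat P_nD_{t+1}.\end{aligned}$$
Apply (ii) with $f=D_{t+1}$. Since $\tilde V_t(s)=\tilde Q(x)$,
$$D_t(s)+g(x)=\frac{\tilde Q(x)-Q^\star(x)}{H}\le u(n)+\ln(PW_{t+1}).$$
This also holds for $n=0$, because the left side is at most $1=u(0)$ and $W_{t+1}\ge1$. Exponentiate, and use $e^y\ge1+y$ and $1\le W_t\le e$:
$$PW_{t+1}\ \ge\ W_t(s)\big(1+g(x)-u(n)\big)\ \ge\ W_t(s)+g(x)-e\,u(n).\tag{7}$$

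*Telescoping.* Keep the data fixed, and let $\mathbb E$ average over a fresh trajectory $x_t=(s_t,a_t,t)$ of $\pi_k$ in the true MDP. By the definition of $g$,
$$H\,\mathbb E\sum_{t=1}^Hg(x_t)=\mathbb E\sum_{t=1}^H\big(V_t^\star(s_t)-V^\star_{t+1}(s_{t+1})-r(x_t)\big)=\Delta_k .$$
Summing (7) along the trajectory therefore gives
$$\frac{\Delta_k}{H}\le\mathbb E\big[W_{H+1}(s_{H+1})-W_1(s_1)\big]+e\sum_xw_k(x)\,u(n_k(x)).$$
The first term is nonpositive, because $W_{H+1}=1\le W_1$. ∎

### A.4 Summation over Episodes

**Lemma 3 (Clipped regret).** *On the good event, (6) holds for all $\varepsilon\in(0,H]$.*

*Proof.* Let $\theta=\varepsilon/(eH^2)$. Since $\sum_xw_k(x)=H$, Lemma 2 gives
$$(\Delta_k-\varepsilon)_+\le eH\sum_xw_k(x)\,\big(u(n_k(x))-\theta\big)_+ .$$
Sum over $k$, group the terms by the value of $n_k(x)$, and apply (iii):
$$G_\varepsilon\le eH\sum_x\sum_{n\ge0}Z_n(x)\,(u(n)-\theta)_+\le2eSAH^2\sum_{n\ge0}\ell(n)\,(u(n)-\theta)_+ .\tag{8}$$

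It remains to bound this series. For $n\ge1$ we have $\phi(n)^2\le\ell(n)/n$ and $2\phi(n)\le\theta/2+2\phi(n)^2/\theta$. Hence
$$u(n)-\theta\le\frac{c\,\ell(n)}{n}-\frac\theta2,\qquad\text{where } c=S+\frac2\theta=S+\frac{2eH^2}{\varepsilon}.$$
Put $B=18SAH^2/(\varepsilon\delta)$. As $\varepsilon\le H$, we have $c\le B$, $4/\theta\le B$ and $2\le L\le\ln B$. Also $\ell(n)\le L+2\sqrt n\le2L\sqrt n$.

For $n\ge B^6$ it follows that $c\,\ell(n)/n\le2cL/\sqrt n\le2/B\le\theta/2$, so these terms of the series vanish. For $1\le n<B^6$ we have $\ell(n)\le14\ln B$. The term $n=0$ is at most $L$. The series is therefore at most
$$L+c\,(14\ln B)^2\sum_{1\le n<B^6}\frac1n=O(c\ln^3B).$$
Substituting this into (8) gives (6). ∎

## Appendix B: Concentration Bounds

We use Hoeffding's maximal inequality [14, Theorem 2 and (2.17)]. If $X_1,\dots,X_m$ are independent and centered, and each takes values in an interval of length $b>0$, then for $z>0$,
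$$\mathbb P\Big(\max_{n\le m}|X_1+\dots+X_n|\ge bz\Big)\le2e^{-2z^2/m}.\tag{9}$$
Part (i) below is the usual dyadic peeling, as in [1, Lemma F.1]. Part (iii) applies a variant of the supermartingale of [1, Lemma F.4] between consecutive visits.

*Proof of Lemma 1.* Fix $x=(s,a,t)$ and drop it from the notation. Note that $e^{-\ell(n)}=e^{-L}(n+1)^{-2}$.

**(i)** Each of the two statements concerns averages of centered i.i.d. variables in an interval of length $b$, where $b=1$ or $b=H-t$. The case $b=0$ is trivial. The function $n\phi(n)$ is increasing, so a violation at some $n\in[2^j,2^{j+1})$ implies the event in (9) with $m=2^{j+1}$ and $z=2^j\phi(2^j)$. That event has probability at most
$$2\exp\big(-2^j\phi(2^j)^2\big)=2e^{-L}\max\{1,j\ln2\}^{-2}.$$
Summing over $j\ge0$ and over both statements, (i) fails with probability at most
$$4e^{-L}\Big(2+\frac{\pi^2/6-1}{(\ln2)^2}\Big)\le13.4\,e^{-L}.$$

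**(ii)** Fix $n\ge1$. The empirical distribution $\hat P_n$ has at most $(n+1)^{S-1}$ possible values. Let $q$ be a value that violates (ii), and fix an $f$ with $qf>\ln(Pe^f)+S\ell(n)/n$. This $f$ is determined by $q$ and is not random. By Markov's inequality and independence,
$$\mathbb P(\hat P_n=q)\le e^{-n\,qf}\,\mathbb E\,e^{n\hat P_nf}=e^{-n\,qf}(Pe^f)^n\le e^{-S\ell(n)}.$$
Summing over $q$ and $n$, (ii) fails with probability at most
$$\sum_{n\ge1}(n+1)^{S-1}e^{-S\ell(n)}\le e^{-L}\sum_{n\ge1}(n+1)^{-2}\le0.7\,e^{-L}.$$

**(iii)** Fix $n\ge0$. Let $Y_k$ indicate that the $(n+1)$st visit to $x$ occurs in episode $k$, so that $\sum_kY_k\le1$. A triple is visited at most once per episode. Hence, given the history at the start of episode $k$, the variable $Y_k$ is Bernoulli with mean $y_k=w_k\,\mathbb I\{n_k=n\}$.

The conditional mean of $2^{-Y_k}e^{y_k/2}$ is $(1-y_k/2)e^{y_k/2}\le1$. So, for every $K$,
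$$\tfrac12\,\mathbb E\exp\Big(\tfrac12\sum_{k\le K}y_k\Big)\le\mathbb E\prod_{k\le K}2^{-Y_k}e^{y_k/2}\le1 .$$
Monotone convergence gives $\mathbb E\,e^{Z_n/2}\le2$, and Markov's inequality gives $\mathbb P(Z_n>2\ell(n))\le2e^{-\ell(n)}$. Summing over $n\ge0$, (iii) fails with probability at most $(\pi^2/3)e^{-L}\le3.3\,e^{-L}$.

The three bounds add up to less than $18e^{-L}=\delta/(SAH)$. A union bound over the $SAH$ triples completes the proof. ∎
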